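\documentclass[journal,10pt,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newenvironment{pf}[1][Proof]{\par\noindent{\bf #1:}}{\hspace*{\fill}$\Box$\par\medskip}

\newcommand{\ep}{\varepsilon}
\newcommand{\F}{\mathcal{F}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\MW}{\textsc{Max-Weight}}
\newcommand{\MWB}{\textsc{Max-Weight}($\beta$)}
\newcommand{\WT}{\textsc{Weighted-Tracking}}

\begin{document}

\title{Stability of Adversarial Wireless Networks\\ with Vanishing Link Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The \MW\ protocol is known to be stable in subcritically loaded adversarial wireless networks if nonzero link rates are bounded away from zero. The usual justification for this hypothesis is that no online protocol is stable when rates are unrestricted. We ask which families of channel states do admit a stable online protocol, and whether \MW\ is stable for all of them.

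We answer both questions for multihop networks with conflict-graph interference, bounded rates, and an adversary that may jam any links. Let $m_j$ be the supremum of the rates of links that conflict with a link between $2^j$ and $2^{j+1}$ times slower. At every load strictly between $0$ and $1$, some online protocol is stable if and only if $\sum_j m_j<\infty$. In contrast, \MW\ is stable if and only if all but finitely many $m_j$ are zero. Thus \MW\ can be unstable at every positive load on channels where another online protocol is stable at every subcritical load.

A version of the summability criterion also holds for Shannon rates with power control and bounded signal-to-noise ratio. We show by example that it can fail when interference is not determined by pairs of links.
\end{abstract}

\section{Introduction}

We study routing and scheduling in a wireless network whose traffic and channel conditions are chosen by an adversary. The best known protocol for this task is \MW, due to Tassiulas and Ephremides \cite{TE}. Its adversarial stability was established for static networks in \cite{AKOR}, and for dynamic networks without interference in \cite{AKK,AJS}. Lim, Jung and Andrews \cite{LJA} then treated multihop networks with arbitrary interference. Their theorem assumes that every nonzero link rate is at least some constant $R_{\min}>0$.

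The assumption goes back to Andrews and Zhang \cite{AZ05}, who considered one transmitter whose rate to each user is taken from a set of numbers. If the nonzero members of this set can be arbitrarily small, every deterministic online protocol can be made unstable. If they are bounded away from zero, \MW\ is stable at subcritical load. On this basis \cite{LJA} regards $R_{\min}$ as unavoidable, and \MW\ appears to be as good as an online protocol can be.

However, that impossibility result lets the adversary choose the rates of different links independently. It says nothing about channels in which the rates are related, for instance because they fade together. So fix an arbitrary family of channel states. \emph{When is some online protocol stable for this family? Is \MW\ stable whenever some online protocol is?} To our knowledge neither question has been studied. The tracking protocols of \cite{AZ05,AZ06,LM} use finitely many rates or network states, possibly after rounding. General sample-path analyses such as \cite{LM} give \MW\ queue bounds that grow with time.

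In this paper we answer the first question by a convergence test, for a class of interference models that includes conflict graphs and Shannon rates. The answer to the second is negative, already for one transmitter with two users. For conflict graphs we also find exactly when \MW\ is stable. The failure differs from the known ones, which rely on arriving and departing flows \cite{VBS} or on multihop weights that ignore downstream queues \cite{BDW}.

\subsection{Discussion}
We first explain informally where the series comes from. To choose between two conflicting links, a protocol needs an exchange rate between their backlogs. If one link is $2^j$ times faster, the choice is delicate when the exchange rate is near $2^j$. There the exchange rate must not change much within one slot, during which the backlog of the fast link may move by $m_j$. Passing through scale $j$ therefore takes about $m_j$ units of buffer, and passing through all scales takes $\sum_j m_j$. \MW\ uses the ratio of the queue lengths as its exchange rate, so each new scale costs it a longer queue, however small $m_j$ is.

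Our protocol also selects a schedule of maximum weight. Its weights are essentially a normal vector of a sum of ellipses, with one ellipse for each pair of links and each scale. This convex body is bounded exactly when the series converges.

Several ingredients are borrowed. Following a schedule computed in hindsight is the tracking idea of \cite{AZ05}; see also \cite{AZ07,LM}. Steering by the normal of a convex set is due to Blackwell \cite{Bl}, and its relation to \MW\ is explained in \cite{WX}. Interleaved copies are a standard way to handle delayed feedback \cite{WO}. Our stability proof for \MW\ refines the separation of tall and small queues in \cite{AJS,LJA}, and is similar in spirit to the perceptron cycling theorem \cite{BL}. All proofs below are self-contained.

\subsection{Why vanishing rates matter}
The capacity of a wireless link tends continuously to zero as its endpoints separate or as a jammer grows stronger. One can impose an $R_{\min}$ by discarding the weaker links, but this changes which traffic is feasible, by an amount that accumulates over time. Moreover, a jammer or a receding transmitter affects several links at once. It is therefore natural to constrain the rates jointly, and to ask which constraints make stability possible.

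\subsection{The Model}
We use the model of \cite{LJA} with no lower bound on rates or packet sizes. The network is a simple directed graph with link set $E$, and $k=|E|$. Any node may be a destination, and data is divisible. We choose the unit of data so that all rates are at most $1$.

A \emph{state} is a nonempty compact set $R\subseteq[0,1]^E$ of feasible rate vectors that is downward closed. The \emph{peak rate} of link $e$ is $r_e=\max_{s\in R}s_e$, and $e$ is \emph{live} if $r_e>0$. For $C\subseteq E$, let $s_C$ agree with $s$ on $C$ and vanish elsewhere. An \emph{environment} is a family $\F$ of states that is closed under jamming: if $R\in\F$ and $C\subseteq E$, then $\{s_C:s\in R\}\in\F$.

In slot $t=0,1,\ldots$ the adversary reveals a state $R(t)\in\F$. The protocol then picks $s(t)\in R(t)$ and sends at most $s_e(t)$ on each link $e$. Finally the adversary injects packets. We write $q_{v,d}(t)$ for the amount of data at node $v$ with destination $d$ at the start of slot $t$. Delivered data disappears, so $q_{d,d}=0$. The network is initially empty.

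\begin{definition}
Let $\omega\ge1$ be an integer, let $0<\ep<1$, and divide time into consecutive windows of $\omega$ slots. A \emph{certificate} for an input consists of vectors $s^*(t)\in R(t)$ and, for each packet, a flow that carries the packet from its source to its destination. Each such flow is split into two nonnegative vectors in $\mathbb R^E$, charged respectively to the window of injection and to the next window. The total charge to link $e$ in each window $W$ must be at most $(1-\ep)\sum_{t\in W}s^*_e(t)$. An adversary is an $A(\omega,\ep)$ if its inputs have certificates.
\end{definition}

We call $1-\ep$ the \emph{load}. A protocol is \emph{stable in $\F$ under $A(\omega,\ep)$} if its queues stay bounded against every such adversary. The definition in \cite{LJA} asks that a fraction $1-\ep/2$ of each packet be delivered within $\omega$ slots. Scaling up these flows gives a certificate with parameter $\ep/2$. Conversely, the adversaries that we construct can deliver each packet in its slot of injection. So Theorems \ref{t:graph} and \ref{t:pair} below hold under either definition.

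\begin{definition}
Let $0<\eta\le1$. Two live links $e,f$ are in \emph{$\eta$-conflict} in $R$ if no $s\in R$ has both $s_e>(1-\eta)r_e$ and $s_f>(1-\eta)r_f$. These pairs form a graph $G_\eta(R)$ on $E$. For $j=0,1,\ldots$ let
\[
m_j(\eta)=\sup\{r_f:\ R\in\F,\ \{e,f\}\in G_\eta(R),\ 2^j\le r_f/r_e<2^{j+1}\},
\]
where $\sup\emptyset=0$, and let $\Sigma_\eta=\sum_{j\ge0}m_j(\eta)$.
\end{definition}

In a \emph{conflict-graph environment}, each state consists of the vectors $0\le s\le r$ whose support is independent in some graph on $E$. Both $r$ and the graph may depend on the state. This covers single transmitters, node-exclusive constraints and interference within a given number of hops. Here $G_\eta(R)$ is the conflict graph of the live links for every $\eta$, so we simply write $m_j$ and $\Sigma$.

\begin{theorem}\label{t:graph}
Let $\F$ be a conflict-graph environment. Fix any $\omega\ge1$, $0<\ep<1$ and $\beta>0$.
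\begin{enumerate}
\item[(a)] Some online protocol is stable in $\F$ under $A(\omega,\ep)$ if and only if $\Sigma<\infty$.
\item[(b)] \MWB\ is stable in $\F$ under $A(\omega,\ep)$ if and only if $m_j=0$ for all but finitely many $j$.
\end{enumerate}
\end{theorem}

For example, let one transmitter serve two users at rates $(x^2,x)$, where the adversary picks $x\in(0,1]$ in each slot and may jam either user. Then $m_j=2^{-j}$. So \MW\ is unstable at every positive load, although every load below $1$ can be carried online.

Part (a) extends to models in which all links interfere to some degree. Let $G$ be a graph on $E$ whose edges join live links. Let $R^G$ be the set of $s\ge0$ such that $s_C\in R$ for every component $C$ of the subgraph induced by the support of $s$. This is a state that contains $R$ and has the same peak rates. It is \emph{$G$-local}: if two of its vectors have disjoint supports with no edge of $G$ between them, then it contains their sum.

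\begin{definition}
An environment is \emph{pairwise} if for every $\delta\in(0,1)$ there is an $\eta\in(0,1]$ such that $(1-\delta)R^{G_\eta(R)}\subseteq R$ for all $R\in\F$.
\end{definition}

Conflict-graph environments are pairwise, since $R^{G_\eta(R)}=R$. Section \ref{s:other} shows that Shannon-rate environments are pairwise too.

\begin{theorem}\label{t:pair}
For a pairwise environment $\F$ the following are equivalent.
\begin{enumerate}
\item[(i)] For all $\omega\ge1$ and $0<\ep<1$, some online protocol is stable in $\F$ under $A(\omega,\ep)$.
\item[(ii)] $\Sigma_\eta<\infty$ for every $\eta\in(0,1]$.
\end{enumerate}
\end{theorem}

\subsection{The Protocols}
As in \cite{LJA}, \MWB\ chooses $s\in R(t)$ and a destination $d=d(e)$ for each link $e=(v,u)$ so as to maximize
\[
\sum_{e=(v,u)} h_e\,\bigl(q_{v,d}^\beta-q_{u,d}^\beta\bigr),\qquad\text{where }h_e=\min\bigl\{s_e,\ (q_{v,d}-q_{u,d})^+/2\bigr\}.
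\]
It then sends $h_e$ units with destination $d(e)$ on each link $e$. Ties are broken arbitrarily, and \MW\ is the case $\beta=1$. In all our protocols, a queue that is asked for more than it holds sends all that it holds, divided arbitrarily among the requests.

Our protocol follows routes that it computes in hindsight. A \emph{slot flow} is a nonnegative vector $g=(g_{e,d})$. Its link loads are $\bar g_e=\sum_dg_{e,d}$. For $v\ne d$, let $(\partial g)_{v,d}$ be the outflow minus the inflow of destination $d$ at node $v$. Let $I_{v,d}(t)$ be the amount injected in slot $t$. The \emph{imbalance} of a sequence of slot flows is
\[
y(t)=\sum_{t'<t}\bigl(I(t')-\partial g(t')\bigr).
\]
The following lemma is proved in the Appendix.

\begin{lemma}\label{l:flows}
Let $T=(\lceil2/\ep\rceil+1)\omega$. For every input of an $A(\omega,\ep)$:
\begin{enumerate}
\item[(a)] there are slot flows with $\bar g(t)\in(1-\ep)R(t)$ and $\|y(t)\|_\infty\le4k\omega$ for all $t$;
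\item[(b)] there are slot flows with $\bar g(t)\in(1-\ep/2)\conv R(t)$ and $\|y(t)\|_\infty\le6k\omega$ for all $t$, such that an online protocol can determine $g(t)$ before slot $t+T$.
\end{enumerate}
\end{lemma}

Put
\[
\delta=\ep/4,\qquad\theta=\delta/(4k^2),\qquad\Lambda=36k^3/\theta^6 .
\]
With each state the protocol receives a graph $G(t)$, whose edges join live links, such that
\begin{equation}\label{e:G}
\tilde R(t):=(1-\delta)R(t)^{G(t)}\subseteq R(t).
\end{equation}
The complete graph on the live links always qualifies.

The protocol keeps a list of \emph{orders} for each link, where an order is an amount to be sent for a given destination. It also keeps $T$ copies of a scheduler, and copy $t\bmod T$ handles slot $t$. Each copy stores a deficit vector $x\in\mathbb R^E$ and numbers $\mu_{efj}$ for $e\ne f$ and $j\ge0$, all initially zero. These numbers define
\[
H(w)=\Lambda\sum_{e\ne f}\sum_{j\ge0}\mu_{efj}\sqrt{4^{-j}w_e^2+w_f^2},
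\]
the support function of a sum of ellipses. At any time only finitely many terms are nonzero.

\medskip
\noindent\textbf{Algorithm} \WT\ (slot $t$, the $i$th slot handled by its copy)
\smallskip\hrule
\begin{enumerate}
\item If $t\ge T$, determine the flow $g(t-T)$ of Lemma \ref{l:flows}(b). Add each amount $g_{e,d}(t-T)$ to the orders of link $e$, and replace $x$ by $\bigl(x+\bar g(t-T)-s(t-T)\bigr)^+$.
\item For all $e,f,j$ with $\{e,f\}\in G(t)$ and $2^j\le r_f/r_e<2^{j+1}$, replace $\mu_{efj}$ by $\max\{\mu_{efj},r_f\}$.
\item Choose $w>0$ with $\sum_ew_e=1$ to maximize $w\cdot x-H(w)+\frac{2^{-i}}{k}\sum_e\ln w_e$.
\item Choose $s(t)\in\tilde R(t)$ to maximize $w\cdot s(t)$.
\item On each link $e$, execute and remove $s_e(t)$ units of orders, or all orders if there are fewer. An executed order is removed even if its queue held too little data.
\end{enumerate}
\hrule\medskip

The protocol is centralized and knows $\omega$ and $\ep$. We make no claim about its running time.

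\section{Instability of Max-Weight}\label{s:mw}
We begin by showing why a new protocol is needed. To \emph{feed} a link $e$ is to inject $(1-\ep)r_e$ units at its tail, with its head as their destination. We call these units \emph{$e$-data}. An adversary that feeds one link per slot is an $A(\omega,\ep)$ for every $\omega$. As long as at most one other link is used, $e$-data can be delivered only by crossing $e$.

\begin{theorem}\label{t:mwbad}
Let $\F$ be any environment and let $0<\ep<\eta\le1$. If $m_j(\eta)>0$ for infinitely many $j$, then \MWB\ is not stable in $\F$ under $A(\omega,\ep)$, for any $\beta>0$ and $\omega\ge1$.
\end{theorem}

\begin{pf}
Some two links $e$ and $f=(v,u)$ are in $\eta$-conflict in states with arbitrarily large $r_f/r_e$. All other links are jammed throughout. Let $\gamma=\eta-\ep$, let $c$ be the supremum of $r_f$ over $\F$, and let $b=(1-\eta+\gamma/4)c$. Write $q=q_{v,u}$.

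It suffices to drive some queue above a given $Q$, starting from any configuration of $e$-data and $f$-data reached so far, since this can be repeated for $Q=1,2,\ldots$. Let $R_0$ be a state in which only $f$ is live, with peak rate $c_0\ge(1-\gamma/2)c$. Let $R_1$ be a state in which $e,f$ are in $\eta$-conflict and whose peak rates satisfy
\begin{equation}\label{e:ratio}
r_eQ^\beta\le\tfrac\gamma8\,r_f(2b)^\beta .
\end{equation}
When $q<2b$, the adversary plays $R_0$ and feeds $f$. Otherwise it plays $R_1$ and feeds $e$. A slot of the first kind replaces $q$ by at least $q/2+(1-\ep)c_0$, and $(1-\ep)c_0>b$. Hence $R_1$ is played infinitely often.

Suppose that no queue ever exceeds $Q$. In an $R_1$ slot, using $f$ alone earns weight at least $\min\{r_f,b\}q^\beta\ge(1-\eta+\gamma/4)r_fq^\beta$. By (\ref{e:ratio}), the chosen schedule therefore earns at least $(1-\eta+\gamma/8)r_fq^\beta$ on $f$.

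Call the slot \emph{exceptional} if more than $(1-\eta)r_e$ is sent on $e$. Then at most $(1-\eta)r_f$ is sent on $f$, which would earn too little if its destination were $u$. So $f$ carries $e$-data, and it carries at least $\frac\gamma8r_f(2b/Q)^\beta\ge r_e$ of it. This is possible only if $v$ is also the tail of $e$. In that case no live link leaves $u$, and the data stays at $u$ forever. Hence only finitely many slots are exceptional.

In every other $R_1$ slot the undelivered $e$-data grows by at least $\gamma r_e$, and it does not shrink in $R_0$ slots. This contradicts the bound $Q$.
\end{pf}

\section{Main Results}
Theorems \ref{t:graph} and \ref{t:pair} rest on three further results, none of which assumes pairwise interference. The first bounds the queues of our protocol by the part of the series that has appeared so far. Let $\Sigma(t)$ be the sum over $j\ge0$ of the largest peak rate $r_f$ that occurs in a slot $t'\le t$ with $\{e,f\}\in G(t')$ and $2^j\le r_f/r_e<2^{j+1}$.

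\begin{theorem}\label{t:upper}
Suppose that (\ref{e:G}) holds in every slot. Against any $A(\omega,\ep)$, every queue of \WT\ at time $t$ is $O\bigl(\omega k^{17}\ep^{-7}(1+\Sigma(t))\bigr)$, with an absolute implied constant.
\end{theorem}

We have not optimized the exponents. The second result shows that linear dependence on the series cannot be avoided.

\begin{theorem}\label{t:lower}
Let $\F$ be any environment, let $0<\ep<\eta\le1$ and $\gamma=\eta-\ep$, and let $\omega\ge1$. For every $S<\Sigma_\eta$ and every online protocol, an $A(\omega,\ep)$ can force a total backlog of at least
\[
\frac{\gamma S}{2k^2\,(5+2\log_2(1/\gamma))}.
\]
If $\Sigma_\eta=\infty$, no online protocol is stable in $\F$ under $A(\omega,\ep)$.
\end{theorem}

The third result replaces $R_{\min}$ in the theorem of \cite{LJA} by a bound on ratios. Call a state \emph{$\rho$-balanced} if its live links can be divided into groups such that the state is the product of its restrictions to the groups, and peak rates within a group differ by a factor of at most $\rho$. If all nonzero peak rates are at least $R_{\min}$, one group suffices, with $\rho=1/R_{\min}$.

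\begin{theorem}\label{t:mwgood}
If there is a $\rho\ge1$ such that all states of $\F$ are $\rho$-balanced, then \MWB\ is stable in $\F$ under $A(\omega,\ep)$ for all $\beta>0$, $\omega\ge1$ and $0<\ep<1$.
\end{theorem}

\begin{pf}[Proof of Theorems \ref{t:graph} and \ref{t:pair}]
In a pairwise environment, choose $\eta$ for $\delta=\ep/4$ and take $G(t)=G_\eta(R(t))$. Then (\ref{e:G}) holds and $\Sigma(t)\le\Sigma_\eta$. So Theorem \ref{t:upper} gives sufficiency in Theorems \ref{t:graph}(a) and \ref{t:pair}. Theorem \ref{t:lower} gives necessity, with $\eta=1$ in the first case and with $\ep=\eta/2$ in the second.

Necessity in Theorem \ref{t:graph}(b) is Theorem \ref{t:mwbad} with $\eta=1$. Finally, suppose that $m_j=0$ for all $j\ge J$. Grouping the live links by the components of the conflict graph shows that every state is $2^{Jk}$-balanced, so Theorem \ref{t:mwgood} applies.
\end{pf}

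\section{Proofs of Theorems}

\subsection{Proof of Theorem \ref{t:upper}}
The main step is to show that the curvature of $H$ pays for having scheduled with the wrong weights.

\begin{lemma}\label{l:key}
Let $H$ be the function after step 2 of slot $t$. Let $w>0$, and let $s$ maximize $w\cdot s$ over $\tilde R(t)$. Then for all $w'\ge0$,
\[
(1-\delta)\max_{a\in\tilde R(t)}w'\cdot a\ -\ w'\cdot s\ \le\ H(w')-w'\cdot\nabla H(w).
\]
\end{lemma}

We first derive the theorem and then prove the lemma.

\begin{pf}[Proof of Theorem \ref{t:upper}]
\emph{Deficits.} Fix a copy of the scheduler and put $c_i=1-2^{-i}$. We claim that, once the outcome of its $i$th slot has been added to $x$ in step 1,
\begin{equation}\label{e:inv}
w'\cdot x\le H(w')+c_i\|w'\|_1\qquad\text{for all }w'\ge0,
\end{equation}
where $H$ is the function used in that $i$th slot. This holds initially, with $i=0$, and step 2 can only increase $H$.

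Let $t$ be the $i$th slot. The maximum in step 3 is attained, because the objective tends to $-\infty$ at the boundary of the simplex. At the maximum there is a multiplier $\ell$ with
\[
x_e-(\nabla H(w))_e+\frac{2^{-i}}{kw_e}=\ell\qquad\text{for all }e.
\]
Multiply by $w_e$ and sum. Since $H$ is homogeneous of degree one, $\ell=w\cdot x-H(w)+2^{-i}\le c_{i-1}+2^{-i}=c_i$. Hence $x_e\le(\nabla H(w))_e+c_i$ for all $e$.

Since $(1-\delta)^2\ge1-\ep/2$, we have $\bar g(t)\in(1-\delta)\conv\tilde R(t)$. Lemma \ref{l:key} now gives
\[
w'\cdot\bigl(x+\bar g(t)-s(t)\bigr)\le H(w')+c_i\|w'\|_1\qquad\text{for all }w'\ge0.
\]
To pass to the positive part, set $w'_e$ to zero wherever $x+\bar g(t)-s(t)$ is negative, and note that the right side is nondecreasing in $w'$. This proves (\ref{e:inv}).

Fix a horizon $t_1$, consider only times up to $t_1$, and put $B=2k\Lambda\Sigma(t_1)+1$. Taking a unit vector for $w'$ in (\ref{e:inv}) gives $x_e\le B$. By the recursion for $x$, the sum of $\bar g_e-s_e$ over any consecutive slots of one copy is at most $B$. Adding over the copies, we get
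\begin{equation}\label{e:interval}
\sum_{t'=t_0}^{t}\bigl(\bar g_e(t')-s_e(t')\bigr)\le TB\qquad(0\le t_0\le t\le t_1).
\end{equation}

\emph{Orders.} Let $g$ vanish at negative times. The amount of orders waiting at $e$ after slot $t$ is either zero or equal to $\sum_{t'=t_0}^t(\bar g_e(t'-T)-s_e(t'))$ for some $t_0$. Since $\bar g_e\le1$, (\ref{e:interval}) bounds this by $TB+T$. Of the flows $g(0),\ldots,g(t)$, at most $T$ further units on $e$ have not yet been ordered. Let $h(t)$ be the slot flow formed by the orders executed in slot $t$. By Lemma \ref{l:flows}(b), its imbalance $z(t)=\sum_{t'<t}(I(t')-\partial h(t'))$ satisfies
\[
\|z(t)\|_\infty\le Z:=6k\omega+kT(B+2).
\]

\emph{Queues.} Fix a queue and drop its indices. Let $h^{\rm out}\le k$ and $h^{\rm in}$ be the amounts of executed orders out of it and into it in slot $t$. Then
\[
q(t+1)\le\bigl(q(t)-h^{\rm out}\bigr)^++h^{\rm in}+I(t).
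\]
Since $z(t)+Z+k\ge h^{\rm out}$, induction gives $q(t)\le z(t)+Z+k\le2Z+k$. Finally, $T=O(\omega/\ep)$ and $\Lambda=O(k^{15}\ep^{-6})$.
\end{pf}

\begin{pf}[Proof of Lemma \ref{l:key}]
In this proof $r_e$ denotes the peak rate in $\tilde R=\tilde R(t)$. These rates are smaller than those of $R(t)$ and have the same ratios. Let $D=H(w')-w'\cdot\nabla H(w)$. Each term of $H$ is convex and homogeneous, so it makes a nonnegative contribution to $D$.

Put $p_e=r_ew_e$ and $p'_e=r_ew'_e$. If $p'=0$, the left side of the lemma vanishes. Otherwise scale $w'$ so that $\max_ep'_e=1$. Let $a$ maximize $w'\cdot a$ over $\tilde R$, so that $1\le w'\cdot a\le k$. We may assume that $D<k$, and we will show that then $w'\cdot s\ge(1-\delta)\,w'\cdot a$.

Take $\{e,f\}\in G(t)$, ordered so that $\sigma=2^{-j}r_f/r_e\in[1,2)$ for some $j\ge0$. Let $U=(\sigma p_e,p_f)$ and $U'=(\sigma p'_e,p'_f)$. Note that $|U|=r_f\sqrt{4^{-j}w_e^2+w_f^2}$ and $\mu_{efj}\ge r_f$. If $U'\ne0$ and $\alpha$ is the angle between $U$ and $U'$, the term $(e,f,j)$ gives
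\[
D\ \ge\ \Lambda|U'|(1-\cos\alpha)\ \ge\ \frac\Lambda2|U'|\sin^2\alpha\ =\ \frac{\Lambda\sigma^2(p_ep'_f-p_fp'_e)^2}{2|U|^2|U'|}\ \ge\ \frac{\Lambda(p_ep'_f-p_fp'_e)^2}{9\max\{p_e,p_f\}^2}.
\]
The last step uses $|U|^2\le2\sigma^2\max\{p_e,p_f\}^2$ and $|U'|\le\sqrt5$. Since $D<k$, we obtain
\begin{equation}\label{e:cross}
|p_ep'_f-p_fp'_e|\le\frac{\theta^3}{2k}\max\{p_e,p_f\}.
\end{equation}
This inequality is symmetric in $e$ and $f$, and it is trivial if $U'=0$.

Call $e$ \emph{heavy} if $p'_e\ge\theta$, and \emph{light} otherwise. For heavy $e$ put $\lambda_e=p_e/p'_e=w_e/w'_e$, so that $p_e\le\lambda_e$. Let $f$ be a neighbor of $e$. Dividing (\ref{e:cross}) by $p'_e$ gives $|p_f-\lambda_ep'_f|\le\frac{\theta^2}{2k}\max\{p_e,p_f\}$. It follows that $\max\{p_e,p_f\}\le2\lambda_e$, and hence that $|p_f-\lambda_ep'_f|\le\theta^2\lambda_e/k$. Therefore
\[
\lambda_f\ge(1-\theta/k)\lambda_e\ \text{ if $f$ is heavy},\qquad p_f\le2\theta\lambda_e\ \text{ if $f$ is light}.
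\]

Let $C$ be a component of the subgraph of heavy links, and let $\lambda=\max_{e\in C}\lambda_e$. Following paths in $C$ gives $\lambda_e\ge(1-\theta)\lambda$ for all $e\in C$. The set $N$ of neighbors of $C$ outside $C$ consists of light links, so $w\cdot s_N\le2k\theta\lambda$. As $\tilde R$ is $G(t)$-local, it contains $a_C+s_{E\setminus(C\cup N)}$. The optimality of $s$ gives $w\cdot a_C\le w\cdot s_C+w\cdot s_N$. Dividing by $\lambda$, we get
\[
(1-\theta)\,w'\cdot a_C\le w'\cdot s_C+2k\theta .
\]
There are at most $k$ components, and the light links contribute at most $k\theta$ to $w'\cdot a$. Thus $(1-\theta)\,w'\cdot a\le w'\cdot s+3k^2\theta$. Since $w'\cdot a\ge1$ and $4k^2\theta=\delta$, the claim follows.
\end{pf}

\subsection{Proof of Theorem \ref{t:lower}}
\begin{pf}
For finitely many distinct indices $j$, choose a state and a pair $(e,f)$ as in the definition of $m_j(\eta)$, so that the rates $r_f$ add up to more than $S$. Let $J=1+\lceil\log_2(8/\gamma^2)\rceil\le5+2\log_2(1/\gamma)$. Group these choices by the ordered pair $(e,f)$ and by $j\bmod J$. Keep the group with the largest sum, and jam all links other than its $e$ and $f$.

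We obtain states $R_1,\ldots,R_n$ in which $e$ and $f$ are in $\eta$-conflict. Write their peak rates as $r_f=\nu_i$ and $r_e=\tau_i\nu_i$. In a suitable order they satisfy
\[
\tau_{i+1}\ge\frac8{\gamma^2}\,\tau_i,\qquad\sum_i\nu_i\ge\frac S{k^2J}.
\]
Put $b_0=0$ and $b_i=b_{i-1}+\gamma\nu_i/2$. Let $\psi$ be the continuous function on $[0,\infty)$ with $\psi(0)=0$, slope $\gamma\tau_i/2$ on $[b_{i-1},b_i]$, and slope $4\tau_n/\gamma$ beyond $b_n$. For each $i\ge1$, its slope is at most $\gamma\tau_i/2$ to the left of $b_i$ and at least $4\tau_i/\gamma$ to the right of $b_i$.

Let $X_e$ and $X_f$ be the amounts of undelivered $e$-data and $f$-data, in the terminology of Section \ref{s:mw}. Consider the potential $P=X_e+\psi(X_f)$. When $X_f\in[b_{i-1},b_i)$, the adversary plays $R_i$ and observes the chosen vector $s$.

\smallskip
\textbf{Case I:} $s_e\le(1-\eta)r_e$. The adversary feeds $e$. Then $X_e$ grows by at least $\gamma\tau_i\nu_i$. Since $X_f$ falls by at most $\nu_i$, the term $\psi(X_f)$ falls by at most $\gamma\tau_i\nu_i/2$.

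\smallskip
\textbf{Case II:} $s_e>(1-\eta)r_e$, and hence $s_f\le(1-\eta)r_f$. The adversary feeds $f$. Then $X_f$ grows by at least $\gamma\nu_i$, so it reaches at least $b_i+\gamma\nu_i/2$. Thus $\psi(X_f)$ grows by at least $2\tau_i\nu_i$, while $X_e$ falls by at most $\tau_i\nu_i$.

\smallskip
In both cases $P$ grows by at least $\min_i\gamma\tau_i\nu_i/2>0$. So after finitely many slots, $X_e$ or $X_f$ reaches $b_n\ge\gamma S/(2k^2J)$.

The argument can be started after any history, by counting only newly injected data in $X_e$ and $X_f$. If $\Sigma_\eta=\infty$, running it for $S=1,2,\ldots$ gives a single input with unbounded backlog.
\end{pf}

\subsection{Proof of Theorem \ref{t:mwgood}}
The idea is to divide the queues into clusters whose widths are much smaller than the gaps between them. We use a potential that ignores transfers within a cluster.

\begin{pf}
Take $g$ and $y$ from Lemma \ref{l:flows}(a), and let $h(t)$ be the slot flow actually sent by \MWB. The vector $x(t)=q(t)-y(t)$ satisfies
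\begin{equation}\label{e:x}
x(0)=0,\qquad x(t+1)-x(t)=\partial g(t)-\partial h(t).
\end{equation}
In particular $\|x(t+1)-x(t)\|_\infty\le2k$. It suffices to bound $x$.

\emph{The potential.} Vectors are indexed by the $N$ pairs $(v,d)$ with $v\ne d$. We add one index $\star$ that represents all pairs $(d,d)$, and every vector is zero there. Let
\[
\Phi(\xi)=\sum_i\frac{|\xi_i|^{\beta+1}}{\beta+1},\qquad K=\{\xi:\Phi(\xi)\le2\},\qquad\kappa=\frac\ep{10k\rho}.
\]
The gradient of $\Phi$ is obtained by applying $\varphi(a)=\operatorname{sgn}(a)|a|^\beta$ to each coordinate.

For a partition $\pi$ of the indices, let $|\pi|$ be the number of parts not containing $\star$. Let $\xi^\pi$ be obtained by averaging $\xi$ over each such part and setting it to zero on the part containing $\star$. The map $\xi\mapsto\Phi(\xi^\pi)$ is convex, with gradient $\varphi(\xi^\pi)$. By strict convexity, $\Phi(\xi^\pi)<\Phi(\xi)$ unless $\xi^\pi=\xi$.

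Put $c_0=1$. For $j=1,\ldots,N$, choose first $\Delta_j>0$ and then $0<c_j\le c_{j-1}/2$ so that the following hold for all $\xi\in K$ and all $\pi$.
\begin{enumerate}
\item[(A)] If merging two parts of $\pi$ lowers $\Phi(\xi^\pi)$ by at least $c_{j-1}/2$, then the values of $\varphi(\xi^\pi)$ on these parts differ by at least $\Delta_j$.
\item[(B)] If $\Phi(\xi)-\Phi(\xi^\pi)\le c_j$, then $\|\varphi(\xi^\pi)-\varphi(\xi)\|_\infty\le\kappa\Delta_j$.
\end{enumerate}
Both choices are possible because $K$ is compact and there are finitely many partitions. For (A), note that merging two parts with equal values changes nothing. For (B), use the strict inequality above.

By uniform continuity we can now choose $M$ so large that $\zeta=6k\omega/M$ has the following property.
\begin{enumerate}
\item[(C)] Every vector within distance $\zeta$ of $\{\Phi\le1\}$ in the maximum norm lies in $K$. If $a$ and $b$ are coordinates of points of $K$ and $|a-b|\le\zeta$, then $|\varphi(a)-\varphi(b)|\le\kappa\min_j\Delta_j$.
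\end{enumerate}
Define
\[
V(\xi)=\max_\pi\bigl\{\Phi(\xi^\pi)+c_{|\pi|}\bigr\}.
\]
Then $V\ge\Phi$ and $V(0)=1$. We prove by induction that $V(x(t)/M)\le1$ for all $t$, which bounds $x$.

\emph{The clusters.} Assume this at time $t$ and put $\xi=x(t+1)/M$. The vectors $\xi$ and $q(t)/M$ are within $\zeta$ of each other, and both lie in $K$ by (C). Let $\pi$ attain $V(\xi)$, and let $j=|\pi|$. If $j=0$, then $V(\xi)=1$. Otherwise put
\[
\Delta=\Delta_j,\qquad z=\varphi(\xi^\pi),\qquad\hat z=\varphi(q(t)/M).
\]
By the choice of $\pi$, any merger lowers $\Phi(\xi^\pi)$ by at least $c_{j-1}-c_j\ge c_{j-1}/2$. So by (A), any two coordinates of $z$ are equal or differ by at least $\Delta$. Comparison with the finest partition gives $\Phi(\xi)-\Phi(\xi^\pi)\le c_j$. So by (B) and (C),
\begin{equation}\label{e:close}
\|z-\hat z\|_\infty\le2\kappa\Delta .
\end{equation}
By convexity and (\ref{e:x}),
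\[
M\bigl(V(\xi)-V(x(t)/M)\bigr)\le\sum_{e=(v,u)}\sum_d\bigl(g_{e,d}(t)-h_{e,d}(t)\bigr)(z_{v,d}-z_{u,d}).
\]
We show that each group $B$ of the $\rho$-balanced state $R(t)$ contributes at most zero to this sum.

\emph{One group.} Let $r$ be the largest peak rate in $B$, and let
\[
W=\max_{s\in R(t)}\ \sum_{e=(v,u)\in B}s_e\max_d\,(z_{v,d}-z_{u,d})^+ .
\]
The terms $g_{e,d}(t)(z_{v,d}-z_{u,d})$ with $e\in B$ add up to at most $(1-\ep)W$. Let $W_h$ be the corresponding sum for $h$. We need $W_h\ge(1-\ep)W$.

If $h_{e,d}(t)>0$, then $\hat z_{v,d}\ge\hat z_{u,d}$. By (\ref{e:close}) this gives $z_{v,d}-z_{u,d}\ge-4\kappa\Delta>-\Delta$, and hence $z_{v,d}\ge z_{u,d}$. So $W_h\ge0$, which settles the case $W=0$.

If $W>0$, then $W\ge\Delta r/\rho$. Start from rates and destinations that attain $W$, and make the following changes. In each of them the total amount on $B$ is at most $kr$.
\begin{itemize}
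\item Replace $z$ by $\hat z$. This loses at most $4\kappa\Delta$ per unit.
\item Truncate each amount at $(q_{v,d}-q_{u,d})^+/2$. This loses weight only if $0<q_{v,d}-q_{u,d}<2$, and then at most $\kappa\Delta$ per unit, by (C).
\item Pass to the choice of \MWB. This loses nothing, because $\hat z$ is proportional to $q^\beta$ and $R(t)$ is a product over its groups.
\item Reduce the amounts at overdrawn queues. Such a queue holds less than $k$, so this loses at most $\kappa\Delta$ per unit, by (C).
\item Replace $\hat z$ by $z$. This loses at most $4\kappa\Delta$ per unit.
\end{itemize}
Therefore $W_h\ge W-10\kappa\Delta kr=W-\ep\Delta r/\rho\ge(1-\ep)W$. This completes the induction.
\end{pf}

\section{Characterization of the Queue Sizes}
The series also determines how much buffer is needed. For conflict graphs, \WT\ uses only $\omega$, $\ep$ and the input that it has seen. So Theorems \ref{t:upper} and \ref{t:lower} give the following.

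\begin{corollary}
Fix a network, $\omega$ and $\ep$. There are constants $c,C>0$ such that, in every conflict-graph environment $\F$, the worst-case total backlog of \WT\ is at most $C(1+\Sigma)$. The worst-case total backlog of every online protocol, even one designed for $\F$, is at least $c\Sigma$.
\end{corollary}

The condition $\Sigma<\infty$ allows very unequal rates. Fix $a>0$, and let two conflicting links, either of which may be jammed, have peak rates
\[
\bigl(x\exp(-x^{-a}),\ x\bigr),\qquad0<x\le1.
\]
Then $m_j=(j\ln2)^{-1/a}$ for $j\ge2$. So a stable online protocol exists if and only if $a<1$, while \MWB\ is unstable for every $a$.

\section{Stability under Other Interference Models}\label{s:other}

\subsection{Shannon rates}
Fix $\Gamma>1$. A \emph{Shannon state} is given by gains $\chi_{fe}\ge0$ with $1+\chi_{ee}\le\Gamma$ for all $e$. It consists of all $s\ge0$ such that, for some power vector $p\in[0,1]^E$,
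\[
s_e\le\log_\Gamma\Bigl(1+\frac{\chi_{ee}p_e}{1+\sum_{f\ne e}\chi_{fe}p_f}\Bigr)\qquad\text{for all }e.
\]
Jamming link $e$ amounts to setting $\chi_{ee}=0$.

\begin{lemma}
Every environment of Shannon states with a common $\Gamma$ is pairwise. Hence Theorem \ref{t:pair} applies to it.
\end{lemma}

\begin{pf}
Given $\delta\in(0,1)$, let $\eta=\delta/(4k\Gamma)$. Suppose that live links $e,f$ are not in $\eta$-conflict, and let the power vector $p$ witness this. Write $\chi=\chi_{ee}$ and $c=p_e/(1+\sum_{f'\ne e}\chi_{f'e}p_{f'})\le1$. By concavity,
\[
\frac{(1-c)\chi}{\Gamma}\le\ln(1+\chi)-\ln(1+c\chi)\le\eta\ln(1+\chi)\le\eta\chi .
\]
So $c\ge1-\eta\Gamma$, and hence $\chi_{fe}p_f\le\eta\Gamma/(1-\eta\Gamma)$. The same argument for $f$ gives $p_f\ge1-\eta\Gamma$. Thus $\chi_{fe}\le4\eta\Gamma=\delta/k$.

Now let $s\in R^{G_\eta(R)}$. For each component $C$ of its support, $s_C$ is achieved by powers that vanish outside $C$. Use all these powers at once. On the support of $s$, each denominator was at least $1$ and grows by at most $\delta$. By concavity each rate shrinks by a factor of at most $1+\delta$, so $(1-\delta)s\in R$.
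\end{pf}

The proof also shows that two live links with $\chi_{ef}=\chi_{fe}=1$ are in $\eta$-conflict for some $\eta$ that depends only on $k$ and $\Gamma$. Let their peak rates be $(x^2,x)$ for $0<x\le1$. Then \MWB\ is unstable for all small $\ep$ by Theorem \ref{t:mwbad}, whereas \WT\ is stable for every $\ep$.

\subsection{Arbitrary interference}
Suppose that only the peak rates are constrained. That is, $\F$ consists of all states whose vector of peak rates lies in a given set, which is closed under setting coordinates to zero. For each such vector, $\F$ contains the state in which only one link may transmit at a time. So $\Sigma_1$ counts all pairs of live links. Apply Theorem \ref{t:upper} with complete graphs and Theorem \ref{t:lower} with $\eta=1$. For each $\omega$ and $\ep$, we find that a stable online protocol exists if and only if $\Sigma_1<\infty$.

On the other hand, the word ``pairwise'' cannot be deleted from Theorem \ref{t:pair}. Take three node-disjoint links with peak rates $(1,x,x)$ for $0<x\le1$, and allow at most two of them to transmit at a time. No pair is in conflict, so every $\Sigma_\eta$ is zero. Now call the first link $f$, and regard the other two as a single link $e$ of peak rate $2x$, which is fed by feeding both. Then $e$ and $f$ are in $\frac12$-conflict, with $r_f=1$ and $r_f/r_e$ unbounded. The proof of Theorem \ref{t:lower} shows that no online protocol is stable for $\ep<1/2$.

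\section{Conclusion}
For conflict graphs with jamming, the assumption of a minimum rate can be replaced by two exact conditions. \MW\ is stable precisely when the rates of conflicting links have bounded ratios. Some online protocol is stable precisely when the series $\Sigma$ converges, which is a strictly weaker requirement.

Two questions remain. One is to find an explicit criterion for general environments that are not pairwise, where the last example shows that larger sets of links must play a role. The other is whether a distributed protocol, without routing in hindsight, can be stable whenever the series converges.

\appendix[Proof of Lemma \ref{l:flows}]
\begin{pf}
(a) Fix a certificate. For a slot $t$ in a window $W$, let $g_{e,d}(t)$ be the total charge to $e$ in $W$ by packets with destination $d$, multiplied by $s^*_e(t)/\sum_{t'\in W}s^*_e(t')$. If the denominator vanishes, let $g_{e,d}(t)=0$. Then $\bar g(t)\le(1-\ep)s^*(t)$, so $\bar g(t)\in(1-\ep)R(t)$.

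At the start of $W$, the imbalance is $\partial$ applied to the charges made to $W$ by packets of the preceding window. Its entries are therefore at most $k\omega$ in absolute value. The packets injected during $W$ have total size at most $2k\omega$, since each must cross a link and is charged to two windows. The flows during $W$ change each entry by at most $k\omega$. Hence $\|y(t)\|_\infty\le4k\omega$.

(b) Number the windows $0,1,\ldots$ and let $L=\lceil2/\ep\rceil$. For each integer $i>-L$, let batch $i$ consist of the packets injected in windows $i,\ldots,i+L-1$. By restriction, this batch has a certificate that involves only windows $i,\ldots,i+L$. At the end of window $i+L$ the protocol selects such a certificate. It forms slot flows $g^i(t)$ for the batch as in (a), and it uses
\[
g(t)=\frac1L\sum_ig^i(t).
\]
A slot $t$ in window $j$ involves only the batches $j-L,\ldots,j$. So $g(t)$ is known at the end of window $j+L$, which is before slot $t+T$. For the same reason,
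\[
\bar g(t)\in(1-\ep)\frac{L+1}{L}\conv R(t)\subseteq(1-\ep/2)\conv R(t).
\]
Each packet belongs to exactly $L$ batches, so $y(t)=\frac1L\sum_iy^i(t)$, where $y^i$ is the imbalance of batch $i$. This imbalance vanishes outside windows $i,\ldots,i+L$, and it satisfies the bound in (a). Hence $\|y(t)\|_\infty\le\frac{L+1}{L}\cdot4k\omega\le6k\omega$.
\end{pf}

\end{document}
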